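# Universality and saturation of manifold regularization in learning theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manifold regularization combines a reproducing kernel Hilbert space penalty with the Laplacian of a graph with non-negative weights. We ask what this two-penalty scheme can achieve when the graph is chosen as well as possible without using the labels. For analytic kernels, and for Sobolev kernels of order $s>1$ on the torus, we show that it approximates in $\mathscr L^2$ every linear estimator that reproduces constants. An unweighted matching on the unlabeled points suffices. Consequently the scheme escapes the saturation of Tikhonov regularization and attains the minimax rate under every Hölder source condition. For $s>d/2+1$, polynomially many unlabeled points are enough. The condition $s>1$ is sharp. In contrast, we prove that no graph removes saturation in the kernel norm or in the sup norm.

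*Keywords:* Learning theory; Manifold learning; Multi-penalty regularization; Graph Laplacian; Saturation

## 1. Introduction

Let $\{(x_i,y_i)\}_{i=1}^m$ be labeled examples and let $x_{m+1},\dots,x_n$ be further inputs without labels. To estimate the regression function from such data, Belkin et al. [2] added to regularized least squares the second penalty $\sum_{i,j}\omega_{ij}(f(x_i)-f(x_j))^2$, with weights $\omega_{ij}\ge0$. Abhishake and Sivananthan [1] analyzed this scheme for arbitrary non-negative weights, as a case of multi-penalty regularization with a bounded operator $B$. They obtained the rates of single-penalty regularization, and observed in experiments that two penalties perform better. The later analyses [10,16,18] also recover single-penalty rates.

These rates saturate. Under the source condition $f_\rho=L_K^rg$ they stop improving at $r=1$ in the $\mathscr L^2$-norm and at $r=3/2$ in the kernel norm. For one penalty and a Sobolev kernel of order $s$ in dimension $d$, Li et al. [13] proved that the squared $\mathscr L^2$-error cannot decay faster than $m^{-4s/(4s+d)}$, which is the rate attained at $r=1$ [7]. In [1, Remark 3.3] both saturation levels are carried over to two penalties, because $B=I$ is an admissible choice. That argument concerns the worst $B$ and leaves open what the best graph can do.

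The sign of the weights is what makes this question non-trivial. An unrestricted $B$ could simply penalize the high frequencies. A graph Laplacian obeys a maximum principle, and positive linear methods are themselves subject to the saturation discovered by Korovkin [12]. Accordingly, the minimax theory of Laplacian smoothing in [8] concerns first order smoothness, while higher orders have been treated with eigenvectors or powers of the Laplacian [9,19]. Mey et al. [14] describe a setting in which manifold regularization gains only constant and logarithmic factors. The gain established by Niyogi [15] rests on a link between the target and an unknown manifold.

In this paper we show that the two penalties together can imitate any linear estimator that reproduces constants. No link between the target and the marginal distribution is needed. The graph forms averages, and the kernel penalty, acting on a tiny cluster of points, extrapolates from them as a lever does. The idea of assembling a prescribed response from small mechanisms comes from the closure theorems of Camar-Eddine and Seppecher for composite materials [5,6]. The resulting estimators have narrow spikes, as do the interpolating estimators of [3]. Our graphs are specially designed, and we make no such claim for the usual neighborhood graphs.

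Section 2 fixes the setting and reduces general graphs to matchings. Section 3 proves the approximation theorem and a polynomial version of it. In Section 4 we obtain the minimax rate $m^{-4rs/(4rs+d)}$ for every $r>0$. Section 5 proves saturation theorems that hold for all graphs, and shows that the condition $s>1$ cannot be dropped.

## 2. Learning from labeled and unlabeled examples

Let $X=(\mathbb R/\mathbb Z)^d$ and let $\rho$ be a probability measure on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho$. The norm of $\mathscr L^2_{\rho_X}$ is $\|\cdot\|_\rho$. With $e_\alpha(x)=e^{2\pi\mathrm i\alpha\cdot x}$, we consider the kernels
$$K(x,t)=\sum_{\alpha\in\mathbb Z^d}\sigma_\alpha e_\alpha(x-t),\qquad \sigma_\alpha=\sigma_{-\alpha}>0,\qquad \kappa^2:=\sum_\alpha\sigma_\alpha<\infty .$$
Then $\|f\|_K^2=\sum_\alpha|\hat f(\alpha)|^2/\sigma_\alpha$ and $\|f\|_\infty\le\kappa\|f\|_K$. We write $K_x=K(x,\cdot)$. The letters $c,C$ denote positive constants that may change from line to line.

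**Definition 2.1.** The kernel has *order* $s>d/2$ if $|\alpha|^{2s}\sigma_\alpha\to1$ as $|\alpha|\to\infty$. It is *analytic* if $\sigma_\alpha\le Ce^{-c|\alpha|}$.

The Matérn kernel, $\sigma_\alpha=(1+|\alpha|^2)^{-s}$, has order $s$, and the periodized Gaussian kernel is analytic. For a kernel of order $s$, $\mathcal H_K$ is the Sobolev space $H^s(X)$. It satisfies the classical product estimate (see [11], localized to the torus)
$$\|fg\|_K\le C\big(\|f\|_\infty\|g\|_K+\|g\|_\infty\|f\|_K\big).\tag{1}$$

Let $S_{\mathbf x}f=(f(x_i))_{i=1}^m$, and equip $\mathbb R^m$ with the norm $\|\mathbf y\|_m^2=\frac1m\sum_i|y_i|^2$. For $\lambda_1>0$, $\lambda_2\ge0$ and a symmetric matrix $W=(\omega_{ij})$ with non-negative entries, the manifold regularizer is
$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\|S_{\mathbf x}f-\mathbf y\|_m^2+\lambda_1\|f\|_K^2+\lambda_2\sum_{i,j=1}^n\omega_{ij}\big(f(x_i)-f(x_j)\big)^2\Big\}.\tag{2}$$
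It is linear in the labels, and we write $f_{\mathbf z,\lambda}=A_{\lambda,W}\mathbf y$.

**Definition 2.2.** We call $W$ a *matching* if it is the $0/1$ adjacency matrix of a set of pairwise disjoint edges between unlabeled points. The unlabeled points are *$h$-dense* if every point of $X$ is within distance $h$ of one of them.

It is convenient to place the vertices freely at first. A *network* is a finite non-negative measure $\nu$ on $X\times X$. Its mass is denoted by $|\nu|$, and its energy is
$$\mathcal E_\nu(f)=\int\big(f(x)-f(t)\big)^2d\nu(x,t)=\langle P_\nu f,f\rangle_K,$$
where $P_\nu=\int\zeta\,d\nu$ and $\zeta(x,t)=(K_x-K_t)\otimes(K_x-K_t)$. If $\mathcal E_\nu(f)$ replaces the last term of (2), the minimizer is
$$A_{\lambda_1,\nu}\mathbf y=(S_{\mathbf x}^*S_{\mathbf x}+\lambda_1I+P_\nu)^{-1}S_{\mathbf x}^*\mathbf y .\tag{3}$$
Put $\Delta(h)=\sup_{|x-t|\le h}\|K_x-K_t\|_K$, which tends to $0$ with $h$.

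**Proposition 2.1.** *Let $\nu$ be a network, $\lambda_1>0$ and $0<h\le1/6$. If the unlabeled points are $h^2$-dense, there are $\lambda_2$ and a matching $W$ such that, for all $\mathbf y$,*
$$\|A_{\lambda,W}\mathbf y-A_{\lambda_1,\nu}\mathbf y\|_K\le C|\nu|\lambda_1^{-2}\big(\sqrt h+\Delta(h)\big)\|\mathbf y\|_m ,$$
*where $C$ depends only on $\kappa$.*

**Proof.** We may assume $\nu\ne0$. Let $p=\lfloor1/(6h)\rfloor$ and draw $p$ independent pairs $(a_l,b_l)$ from $\nu/|\nu|$. The Hilbert–Schmidt norm of $\zeta$ is at most $4\kappa^2$. Computing the variance, we find an outcome with
$$\Big\|\frac{|\nu|}p\sum_{l=1}^p\zeta(a_l,b_l)-P_\nu\Big\|\le\frac{4\kappa^2|\nu|}{\sqrt p}.$$
Every closed ball of radius $h$ contains $2p$ disjoint closed balls of radius $h^2$, and hence $2p$ unlabeled points. So the $2p$ endpoints can be moved to distinct unlabeled points, each by at most $h$. This changes each $\zeta(a_l,b_l)$ by at most $8\kappa\Delta(h)$ in norm. Take the resulting matching and $\lambda_2=|\nu|/(2p)$. The estimate follows from (3), the resolvent identity and $\|S^*_{\mathbf x}\|\le\kappa$. □

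We shall also use the following identity. If $\varphi_p\ge0$ and $\sum_p\varphi_p=1$, then
$$\sum_p\varphi_p(f-v_p)^2=\Big(f-\sum_p\varphi_pv_p\Big)^2+\Big\{\sum_p\varphi_pv_p^2-\Big(\sum_p\varphi_pv_p\Big)^2\Big\}.\tag{4}$$
The term in braces is a non-negative quadratic form in $v$, bounded by $\max_pv_p^2$.

## 3. Approximation analysis

In this section $x_1,\dots,x_m$ are fixed distinct points. Denote by $\mathcal T$ the set of linear estimators that reproduce constants:
$$T\mathbf y=\sum_{i=1}^my_ig_i,\qquad g_i\in\mathscr L^2_{\rho_X},\qquad\sum_{i=1}^mg_i=1 .$$
Any linear estimator takes this form if the mean $\bar y$ is subtracted from the labels and added back to the fit.

We first describe how a kernel of order $s$ acts on a small cluster of points. For a finite set $Z\subset\mathbb R^d$ and $v\in\mathbb R^Z$, define
$$q_Z(v)=\inf\big\{|F|_s^2:F\in C_c^\infty(\mathbb R^d),\ F|_Z=v\big\},\qquad |F|_s^2=\int|\xi|^{2s}|\hat F(\xi)|^2d\xi,$$
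where $\hat F(\xi)=\int F(x)e^{-2\pi\mathrm i\xi\cdot x}dx$. This is a non-negative quadratic form. For finitely supported signed measures put
$$[\mu,\mu']=\int|\xi|^{-2s}\hat\mu\,\overline{\hat\mu'}\,d\xi .$$

**Proposition 3.1.** *Let $s>d/2$.*

(i) *The form $q_Z$ vanishes on constants, is unchanged when $Z$ is translated, and satisfies $q_{tZ}=t^{d-2s}q_Z$ for $t>0$. Moreover $q_Z(v)=\sum_l\mu_l(v)^2$ for some signed measures $\mu_l$ on $Z$ that are orthonormal for $[\cdot,\cdot]$.*

(ii) *If finite sets $Z_1,\dots,Z_p$ are translated so that their mutual distances tend to infinity, the form of their union tends to $q_{Z_1}\oplus\dots\oplus q_{Z_p}$.*

(iii) *If $s>1$, there are $Z$, distinct points $o,b\in Z$ and $\gamma>1$ with the following property. When $v_b=t'$ and $v_z=t$ for all $z\ne o,b$, the form $q_Z(v)$ is strictly convex in $v_o$ and is minimal at*
$$v_o=t'+\gamma(t-t').\tag{5}$$

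**Proof.** (i) We have $|F(\cdot/t)|_s^2=t^{d-2s}|F|_s^2$, which gives the scaling law. Taking $F=1$ near $0$ and $t\to\infty$ gives $q_Z(1)=0$. Translation invariance is clear.

Diagonalize $q_Z=\sum_l\mu_l^2$ with linearly independent $\mu_l$. The functional $\mu=\sum_lc_l\mu_l$ has norm $(\sum_l c_l^2)^{1/2}$ with respect to $q_Z^{1/2}$, and therefore also on $(C_c^\infty,|\cdot|_s)$. The latter norm equals $[\mu,\mu]^{1/2}$. Indeed, one inequality is Cauchy–Schwarz. For the other, test with the Schwartz functions given by $\hat F=\chi|\xi|^{-2s}\hat\mu$, where the even cutoffs $\chi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ increase to $1$. Hence the $\mu_l$ are orthonormal.

(ii) For the upper bound, add translates of nearly optimal functions for the sets $Z_j$. Their supports are eventually disjoint, and the cross terms in $|\cdot|_s^2$ tend to $0$ by the Riemann–Lebesgue lemma. For the lower bound, collect the translated measures $\mu_{jl}$ given by (i). By the same lemma their Gram matrix tends to the identity. So $\sum_{j,l}\mu_{jl}(F)^2\le(1+o(1))|F|_s^2$ uniformly in $F$.

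(iii) Let $Z=\{0,\dots,N\}^d$ and let $(q_{zz'})$ be the matrix of $q_Z$. We claim that some off-diagonal entry is positive when $N$ is large. Suppose not. Since $q_Z(1)=0$,
$$q_Z(v)=\tfrac12\sum_{z\ne z'}(-q_{zz'})(v_z-v_{z'})^2,$$
and the coefficients are non-negative. For $v_z=z_1$ and $v'_z=(-1)^{z_1}$ this gives $q_Z(v')\le4q_Z(v)$. Testing with $NF_0(\cdot/N)$, where $F_0$ equals the first coordinate on $[0,1]^d$, we get
$$q_Z(v')\le CN^{d+2-2s}.\tag{6}$$

Now fix an integer $k\ge s$, let $\mathbf e$ be the first unit vector, and consider the measure
$$\mu=(\delta_0-\delta_{\mathbf e})^{*k}*\sum_{z\in\{0,\dots,N-k\}^d}(-1)^{z_1}\delta_z$$
on $Z$. It satisfies $\mu(v')=2^k(N-k+1)^d$. The periodization of $|1-e^{-2\pi\mathrm i\xi_1}|^{2k}|\xi|^{-2s}$ is bounded, so Parseval's identity gives $[\mu,\mu]\le C(N-k+1)^d$. Therefore
$$q_Z(v')\ge\mu(v')^2/[\mu,\mu]\ge c(N-k+1)^d .$$
Since $s>1$, this contradicts (6) for large $N$.

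Choose $o\ne b$ with $q_{ob}>0$. Then $q_{oo}>0$, because $q_Z$ is non-negative. Subtracting the constant $t$ from $v$, we find the minimum at $v_o-t=-(q_{ob}/q_{oo})(t'-t)$. This is (5) with $\gamma=1+q_{ob}/q_{oo}$. □

Thus a suitable cluster multiplies a difference by a factor $\gamma>1$. The next proposition places such clusters in $X$. Fix $x_0\in X$ and a finite set $Z$. For small $\eta>0$ put
$$R_\eta f=(f(x_0+\eta z))_{z\in Z},\qquad F_\eta=F\big((\cdot-x_0)/\eta\big).$$

**Proposition 3.2.** *Let $K$ have order $s$. As $\eta\to0$,*

(i) *$\eta^{2s-d}\|F_\eta\|_K^2\to|F|_s^2$ for every $F\in C_c^\infty(\mathbb R^d)$;*

(ii) *$q_Z(R_\eta f)\le(1+o(1))\,\eta^{2s-d}\|f\|_K^2$, uniformly in $f\in\mathcal H_K$.*

**Proof.** The left side of (i) equals $\eta^d\sum_\alpha\eta^{2s}\sigma_\alpha^{-1}|\hat F(\eta\alpha)|^2$. Since $|\alpha|^{2s}\sigma_\alpha\to1$, it converges like a Riemann sum to $|F|_s^2$.

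For (ii), take the measures $\mu_l$ of Proposition 3.1(i). The functionals $f\mapsto\eta^{d/2-s}\mu_l(R_\eta f)$ on $\mathcal H_K$ have the Gram matrix
$$\eta^d\sum_\alpha\eta^{-2s}\sigma_\alpha\,\hat\mu_l(\eta\alpha)\overline{\hat\mu_{l'}(\eta\alpha)} .$$
Each $\hat\mu_l$ is bounded and analytic. As $[\mu_l,\mu_l]<\infty$, all of them vanish at $0$ to some order $k>s-d/2$. So the term $\alpha=0$ is absent, and the other terms are dominated by the values at $\xi=\eta\alpha$ of the integrable function $C\min(|\xi|^{2k-2s},|\xi|^{-2s})$. By dominated convergence the Gram matrix tends to $([\mu_l,\mu_{l'}])=I$, which gives (ii). □

**Theorem 3.1.** *Suppose that $\rho_X$ has no atoms, and that $K$ has order $s>1$ or is analytic. For every $T\in\mathcal T$ and $\varepsilon>0$ there is $h>0$ with the following property. Whenever the unlabeled points are $h$-dense, there are $\lambda=(\lambda_1,\lambda_2)$ and a matching $W$ such that*
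$$\|A_{\lambda,W}\mathbf y-T\mathbf y\|_\rho\le\varepsilon\|\mathbf y\|_m\qquad\text{for all }\mathbf y\in\mathbb R^m.$$

**Proof.** By Proposition 2.1 it suffices to approximate $T$ by maps $A_{\lambda_1,\nu}$. Since these are linear maps on $\mathbb R^m$, convergence for each $\mathbf y$ implies convergence in norm. Steps 1–4 treat kernels of order $s>1$.

*Step 1. Reduction to amplification.* By density we may assume that the $g_i$ are smooth. Take $Z,o,b,\gamma$ from Proposition 3.1(iii). Choose $k\ge1$ so large that
$$\varphi_i:=\frac1m+\gamma^{-k}\Big(g_i-\frac1m\Big)>0\qquad\text{for all }i.$$
Then $\sum_i\varphi_i=1$ and
$$T\mathbf y=\sum_i\varphi_i\big\{\bar y+\gamma^k(y_i-\bar y)\big\}.\tag{7}$$

*Step 2. A cascade.* Consider variables $a\in\mathbb R^m$, $u\in\mathscr L^2_{\rho_X}$ and $v^{ij}\in\mathbb R^Z$, where $1\le i\le m$ and $1\le j\le k$. With the convention $v_o^{i0}=a_i$, put
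$$\begin{aligned}
\Phi_0&=\|a-\mathbf y\|_m^2,\\
\Phi_{2j-1}&=\sum_{i=1}^m\Big\{\sum_{l=1}^m(v_b^{ij}-a_l)^2+\sum_{z\ne o,b}(v_z^{ij}-v_o^{i,j-1})^2\Big\},\\
\Phi_{2j}&=\sum_{i=1}^mq_Z(v^{ij}),\\
\Phi_{2k+1}&=\sum_{i=1}^m\int\varphi_i\,(u-v_o^{ik})^2d\rho_X .
\end{aligned}$$
Each $\Phi_l$ contains one block of variables that does not occur in the earlier functionals. These blocks are, respectively, $a$, $(v_z^{ij})_{i,\,z\ne o}$, $(v_o^{ij})_i$ and $u$. The Hessian of $\Phi_l$ in its own block is boundedly invertible.

Minimize the functionals in order, each over its own block. By (5), (4) and (7) the result is
$$a=\mathbf y,\qquad v_b^{ij}=\bar y,\qquad v_o^{ij}=\bar y+\gamma^j(y_i-\bar y),\qquad u=T\mathbf y .\tag{8}$$

Now minimize $\sum_l\theta^l\Phi_l$ jointly, where $\theta>0$. Divide the Euler equation of the $l$-th block by $\theta^l$. As $\theta\to0$, the resulting linear system converges in operator norm to a block triangular system with invertible diagonal, whose solution is (8). Hence for small $\theta$ the Hessian of $\sum_l\theta^l\Phi_l$ is boundedly invertible, and the $u$-component of the minimizer is as close to $T\mathbf y$ as we wish. Fix such a $\theta$.

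*Step 3. A single cluster.* Define $t_j$ by $t_j^{d-2s}=\theta^{2j}$. Then
$$\sum_{j=1}^k\theta^{2j}\Phi_{2j}=\sum_{i,j}q_{t_jZ}(v^{ij}).$$
By Proposition 3.1(ii), this form is arbitrarily close to $q_{Z'}(v)$, where $Z'$ is a union of distant translates of these $mk$ sets. So we can fix $Z'$ such that
$$\Phi(a,v,u):=\Phi_0+q_{Z'}(v)+\sum_{l\text{ odd}}\theta^l\Phi_l$$
is strongly convex, and its minimizer $(a^*,v^*,u^*)$ satisfies $\|u^*-T\mathbf y\|_\rho\le\frac\varepsilon2\|\mathbf y\|_m$ for all $\mathbf y$.

*Step 4. Shrinking the cluster.* Take $x_0\notin\{x_1,\dots,x_m\}$, define $R_\eta$ with the set $Z'$, and put $J_\eta f=(S_{\mathbf x}f,R_\eta f,f)$. Evaluated at $J_\eta f$, the odd terms of $\Phi$ are sums and integrals of squared differences of values of $f$, with non-negative weights. They therefore form the energy of a network $\nu_\eta$, which does not depend on $\mathbf y$. With $\lambda_1=\eta^{2s-d}$, the function $f_\eta=A_{\lambda_1,\nu_\eta}\mathbf y$ minimizes
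$$\Psi_\eta(f)=\Phi(J_\eta f)-q_{Z'}(R_\eta f)+\eta^{2s-d}\|f\|_K^2 .$$

Since $\rho_X$ has no atoms, $u^*$ can be approximated in $\mathscr L^2_{\rho_X}$ by smooth functions $u$ that vanish near $x_0$ and satisfy $S_{\mathbf x}u=a^*$. Take such a $u$, and $F\in C_c^\infty$ with $F|_{Z'}=v^*$. Then $J_\eta(u+F_\eta)\to(a^*,v^*,u)$. By Proposition 3.2(i), $\eta^{2s-d}\|u+F_\eta\|_K^2\to|F|_s^2$. Optimizing over $u$ and $F$ gives
$$\limsup_{\eta\to0}\Psi_\eta(f_\eta)\le\min\Phi .$$
On the other hand, $\Phi(J_\eta f_\eta)\le(1+o(1))\Psi_\eta(f_\eta)$ by Proposition 3.2(ii). So $\Phi(J_\eta f_\eta)\to\min\Phi$, and strong convexity yields $\|f_\eta-u^*\|_\rho\to0$. This proves the theorem for kernels of order $s>1$.

*Step 5. Analytic kernels.* Fix $x_0\notin\{x_1,\dots,x_m\}$. Trigonometric polynomials with prescribed values at finitely many points are dense in $\mathscr L^2_{\rho_X}$. Approximate $g_1,\dots,g_{m-1}$ in this way and put $g_m=1-\sum_{i<m}g_i$. We may then assume that the $g_i$ are trigonometric polynomials with $g_i(x_0)=1/m$ and $g_i(x_l)=\delta_{il}$ for $1\le l\le m$. In particular $S_{\mathbf x}T=I$, and all $g_i$ are positive on a ball $V$ around $x_0$. Take
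$$\mathcal E_\nu(f)=\theta\sum_i\int_Vg_i\,\big(f-f(x_i)\big)^2dx=\theta\int_V(f-TS_{\mathbf x}f)^2dx+\theta D(S_{\mathbf x}f),$$
where $D\ge0$ is the quadratic form supplied by (4).

Let $a_\theta$ minimize $\|a-\mathbf y\|_m^2+\theta D(a)$. A function minimizes $\|S_{\mathbf x}f-\mathbf y\|_m^2+\mathcal E_\nu(f)$ exactly when $S_{\mathbf x}f=a_\theta$ and $f=Ta_\theta$ on $V$. The elements of $\mathcal H_K$ are real analytic, so $Ta_\theta$ is the only minimizer. Hence $Q=S_{\mathbf x}^*S_{\mathbf x}+P_\nu$ is injective and $QTa_\theta=S_{\mathbf x}^*\mathbf y$. By the spectral theorem,
$$A_{\lambda_1,\nu}\mathbf y=(Q+\lambda_1I)^{-1}QTa_\theta\to Ta_\theta\qquad(\lambda_1\to0).$$
Finally, $a_\theta\to\mathbf y$ as $\theta\to0$. □

**Remark 3.1.** For $d\ge2$ the condition $s>1$ holds automatically. For $d=1$ it is sharp, by Theorem 5.2.

### 3.1. A construction of polynomial size

When the elements of $\mathcal H_K$ are differentiable, a few collinear points can replace the cascade.

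**Theorem 3.2.** *Let $K$ have order $s>d/2+1$ and let $\rho_X$ be uniform. Let $\Gamma\ge\max(m,2)$. Suppose that the labeled points have mutual distances at least $1/\Gamma$, and that $\|g_i\|_\infty,\|g_i\|_K\le\Gamma$ for all $i$. Then the conclusion of Theorem 3.1 holds with $\varepsilon=1/\Gamma$ and $h=\Gamma^{-C}$, where $C$ depends only on $K$.*

**Proof.** Let $\|\mathbf y\|_m\le1$. We write $a\preceq a'$ if $a\le\Gamma^Ca'$ with $C$ depending only on $K$. Fix $0<\beta<\min(1,s-d/2-1)$. For $\eta\le\Gamma^{-C_0}$, with $C_0$ large, put
$$G=\Gamma^2,\qquad\delta=\eta^{1+d/(2+\beta)},\qquad\tau=\eta^{d\beta/(4+2\beta)} .$$
Thus $\tau=\eta^{1+d/2}/\delta=\delta^{1+\beta}\eta^{-1-\beta-d/2}$. Define
$$b_i=x_i-\delta\mathbf e,\qquad o_i^\pm=b_i\pm G\delta\mathbf e,\qquad\varphi_i^\pm=\frac1{2m}\pm\frac{g_i}{2G},\qquad w_i^\pm=y_1\pm G(y_i-y_1).$$
The functions $\varphi_i^\pm$ are non-negative and sum to $1$. With $Uv=\sum_{i,\pm}\varphi_i^\pm v_i^\pm$ we have $Uw=T\mathbf y$. Choose $\lambda_1=\tau^2\eta^{2s}$ and
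$$\mathcal E_\nu(f)=\sum_i\big(f(b_i)-f(x_1)\big)^2+\tau^2\sum_{i,\pm}\int\varphi_i^\pm\big(f-f(o_i^\pm)\big)^2dx .$$
Let $f=A_{\lambda_1,\nu}\mathbf y$ and $v_i^\pm=f(o_i^\pm)$. By (4) the last sum equals $\|f-Uv\|_\rho^2+D(v)$, where $D$ is a quadratic form with $0\le D(v)\le|v|_\infty^2$.

We compare $f$ with an explicit function. Let $\chi$ be a smooth cutoff, supported in the unit ball and equal to $1$ on the ball of radius $1/2$. Put $\chi_i=\chi((\cdot-x_i)/\eta)$ and
$$f^\circ=T\mathbf y+\sum_i\chi_i(\ell_i-T\mathbf y),\qquad\ell_i(x)=y_i+(y_i-y_1)\frac{\mathbf e\cdot(x-x_i)}\delta .$$
For large $C_0$ the $\chi_i$ have disjoint supports, and $f^\circ$ takes the values $y_i,y_1,w_i^\pm$ at $x_i,b_i,o_i^\pm$. Scaling (Proposition 3.2(i)) and (1) give
$$\|f^\circ-T\mathbf y\|_\rho+\eta^s\|f^\circ\|_K\preceq\eta^{d/2}\cdot\eta/\delta=\tau .$$
Since $f$ is the minimizer, it follows that
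$$\tau^{-2}\Big\{\|S_{\mathbf x}f-\mathbf y\|_m^2+\sum_i\big(f(b_i)-f(x_1)\big)^2\Big\}+\|f-Uv\|_\rho^2+D(v)+\eta^{2s}\|f\|_K^2\le D(w)+\Gamma^C\tau^2 .\tag{9}$$
As $D(w)\preceq1$, this implies
$$|f(x_i)-y_i|+|f(b_i)-y_1|\preceq\tau,\qquad\|f\|_\rho+\eta^s\|f\|_K\preceq1+|v-w|_\infty .\tag{10}$$

By the Cauchy–Schwarz inequality with weights $1+|\eta\alpha|^{2s}$, the $\beta$-Hölder seminorm of $\nabla f$ is at most
$$C\sum_\alpha|\alpha|^{1+\beta}|\hat f(\alpha)|\le C\eta^{-1-\beta-d/2}\big(\|f\|_\rho+\eta^s\|f\|_K\big).$$
Taylor's formula at $b_i$ therefore gives
$$\big|f(o_i^\pm)-f(b_i)\mp G\big(f(x_i)-f(b_i)\big)\big|\preceq\tau\big(\|f\|_\rho+\eta^s\|f\|_K\big).$$
Together with (10) this yields $|v-w|_\infty\preceq\tau(1+|v-w|_\infty)$. For large $C_0$ we conclude that $|v-w|_\infty\preceq\tau$. Then $|D(v)-D(w)|\preceq\tau$, and (9) gives $\|f-Uv\|_\rho^2\preceq\tau$. Hence $\|f-T\mathbf y\|_\rho\preceq\sqrt\tau$.

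This is at most $1/(2\Gamma)$ when $\eta$ is a sufficiently high fixed power of $1/\Gamma$. For that choice $\lambda_1^{-1}\preceq1$ and $|\nu|\le m+1$. Since also $\Delta(h)\le Ch$, Proposition 2.1 completes the proof. □

## 4. Graph choice rule

From now on $K$ has order $s$, $\rho_X$ is uniform, and the labeled and unlabeled examples are independent. The integral operator of $K$ satisfies $L_Ke_\alpha=\sigma_\alpha e_\alpha$. For fixed $M,R>0$, let $\mathcal P_r$ be the class of measures $\rho$ with uniform marginal such that
$$|y|\le M,\qquad f_\rho=L_K^rg,\qquad\|g\|_\rho\le R .$$

**Definition 4.1.** A *graph choice rule* consists of a number $n=n(m)\ge m$ and a measurable choice of $(\lambda,W)$ from the inputs $x_1,\dots,x_n$. It does not use the labels.

**Theorem 4.1.** *Let $s>1$ and $r>0$. There is a graph choice rule, using only matchings, such that for all $m\ge2$*
$$\sup_{\rho\in\mathcal P_r}E\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le C\,m^{-\frac{4rs}{4rs+d}},$$
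*with $C$ independent of $m$. If $s>d/2+1$, one can take $n\le m^{C'}$, where $C'$ depends only on $K$.*

**Proof.** Let $N=\lceil m^{1/(4rs+d)}\rceil$ and consider the centered projection estimator
$$T\mathbf y=\bar y+\sum_{0<|\alpha|_\infty\le N}\Big\{\frac1m\sum_{i=1}^m(y_i-\bar y)e_{-\alpha}(x_i)\Big\}e_\alpha ,$$
which belongs to $\mathcal T$. The average $\frac1m\sum_iy_ie_{-\alpha}(x_i)$ has mean $\hat f_\rho(\alpha)$ and variance at most $M^2/m$. For $\alpha\ne0$, the correction $\frac{\bar y}m\sum_ie_{-\alpha}(x_i)$ has second moment at most $M^2/m$. Hence
$$E\|T\mathbf y-f_\rho\|_\rho^2\le\frac{4M^2(2N+1)^d}m+CR^2N^{-4rs}\le Cm^{-\frac{4rs}{4rs+d}}.\tag{11}$$

Enumerate the pairs $(\lambda,W)$ in which $\lambda$ is rational and $W$ is a matching. Choose the first pair for which $A_{\lambda,W}-T:\mathbb R^m\to\mathscr L^2_{\rho_X}$ has norm less than $2/m$. If there is none, take $\lambda_1=1$ and $W=0$, in which case $\|f_{\mathbf z,\lambda}\|_\rho\le\kappa M$. This rule is measurable.

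Almost surely the labeled points are distinct and an infinite sequence of unlabeled points is dense. By Theorem 3.1 and continuity in $\lambda$, the probability that no pair qualifies tends to $0$ as $n\to\infty$. Fix $n$ such that it is at most $1/m$. The risk of the rule is then at most twice the bound (11), plus $C/m$.

Now let $s>d/2+1$. Since $N\le m$, the functions $g_i$ of $T$ satisfy the bounds of Theorem 3.2 with $\Gamma=m^{C_1}$, where $C_1\ge5$ depends only on $K$. The separation condition fails with probability at most $m^2(2/\Gamma)^d\le1/(2m)$. The unlabeled points fail to be $h$-dense with probability at most $Ch^{-d}\exp(-c(n-m)h^d)$. For $h=\Gamma^{-C}$, this is at most $1/(2m)$ when $n$ is a sufficiently high fixed power of $m$. □

**Remark 4.1.** The rate in Theorem 4.1 is the classical minimax rate for smoothness $2rs$ [17]. Suppose that $r>1$, that $f_\rho\ne0$, and that the conditional variance of $y$ is bounded below. For $\lambda_2=0$ and any sequence $\lambda_1(m)\to0$, the conditional mean squared error is at least of order $m^{-4s/(4s+d)}$ in probability [13, Theorem 3.1]. So for each such $\rho\in\mathcal P_r$, the two-penalty scheme is better than the single-penalty scheme by a power of $m$.

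**Remark 4.2.** We have not optimized the exponent $C'$. For $1<s\le d/2+1$ the proof gives no explicit bound on $n$.

## 5. Saturation effect

We now show that the gain is impossible in stronger norms. Following Korovkin [12], we test the estimator on the functions $\psi_k(x)=e^{2\pi\mathrm ix^{(k)}}$, where $x^{(1)},\dots,x^{(d)}$ are the coordinates of $x$. The estimator need not be positive, so in place of positivity we use the behavior of the graph energy under Lipschitz maps.

Fix the inputs, $\lambda$ and $W$. Extend $A=A_{\lambda,W}$ to complex labels, and write $Ag$ for $AS_{\mathbf x}g$. Let $\mathcal E(f)$ be the last term of (2), and let $\mathcal V(g)$ be the minimal value in (2) for the labels $S_{\mathbf x}g$. The normal equation gives
$$\mathcal V(g)=\langle g-Ag,g\rangle_m ,\tag{12}$$
where functions are identified with their values at the labeled points.

**Proposition 5.1.** *Let $s\ge1$ and $N\in\mathbb N$, and suppose that $\|A\psi_k-\psi_k\|_\infty\le1/(2N)$ for all $k$. Then*
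$$\mathcal V(e_\alpha)\le CN^{2s}\sum_{k=1}^d\mathcal V(\psi_k)\qquad\text{for all }\alpha\in\{0,\dots,2N\}^d,$$
*where $C$ depends only on $K$.*

**Proof.** Put $h_k=A\psi_k$ and use the trial function $g=\prod_kh_k^{\alpha_k}$. On the polydisc of radius $1+1/(2N)$, the monomial with exponent $\alpha$ has Lipschitz constant at most $CN$. Since the weights are non-negative,
$$\|g-e_\alpha\|_m^2+\mathcal E(g)\le CN^2\sum_k\big\{\|h_k-\psi_k\|_m^2+\mathcal E(h_k)\big\}.\tag{13}$$

Let $H=\max_k\|h_k\|_K$, so that $H\ge1/(2\kappa)$. The functions $u_k=\overline{\psi_k}h_k-1$ satisfy $\|u_k\|_\infty\le1/(2N)$ and $\|u_k\|_K\le CH$. By (1) and induction, a product of $p$ of them has norm at most $C^p(2N)^{1-p}H$. The expansion of $w=\prod_k(1+u_k)^{\alpha_k}$ contains at most $(2dN)^p/p!$ such products. Hence $\|w\|_K\le CNH$, while $\|w\|_\infty\le e^d$. Since $g=e_\alpha w$, one more application of (1) gives
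$$\|g\|_K\le C(NH+N^s)\le CN^sH .$$
Adding $\lambda_1\|g\|_K^2$ to (13) and using $N^2\le N^{2s}$ completes the proof. □

Consider the $2d+1$ *test distributions* given by $y=a(\phi(x)+\xi)$. Here $\phi$ is one of $1$, $\operatorname{Re}\psi_k$, $\operatorname{Im}\psi_k$, and $\xi$ is an independent uniform random sign. For any given $r$ they belong to $\mathcal P_r$ when $a>0$ is small. Below, $\max_\rho$ is taken over the test distributions.

**Theorem 5.1.** *Let $s\ge1$. There are $c>0$ and $m_0$, depending only on $K$, such that every graph choice rule satisfies, for $m\ge m_0$,*
$$\max_\rho E\|f_{\mathbf z,\lambda}-f_\rho\|_\infty^2\ge ca^2m^{-\frac{4s}{4s+d}},\qquad\max_\rho E\|f_{\mathbf z,\lambda}-f_\rho\|_K^2\ge ca^2m^{-\frac{4s}{6s+d}} .$$

**Proof.** Take $N=\lceil m^{1/(4s+d)}\rceil$ for the sup norm and $N=\lceil m^{1/(6s+d)}\rceil$ for the kernel norm. Let $\Lambda=\{N+1,\dots,2N\}^d$ and $\mathbf G=(\langle e_\alpha,e_{\alpha'}\rangle_m)_{\alpha,\alpha'\in\Lambda}$. We have
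$$E\|\mathbf G-I\|_{HS}^2\le\frac{N^{2d}}m\to0,\qquad E\|S_{\mathbf x}^*S_{\mathbf x}e_\alpha\|_K^2\le\sigma_\alpha+\frac{\kappa^2}m\le CN^{-2s}\quad(\alpha\in\Lambda).$$
By Markov's inequality, for large $m$ the following holds with probability at least $1/2$:
$$\|\mathbf G\|\le2,\qquad\sum_{\alpha\in\Lambda}\|S_{\mathbf x}^*S_{\mathbf x}e_\alpha\|_K^2\le CN^{d-2s}.\tag{14}$$

Condition on inputs that satisfy (14). Let $a^2\mathcal R$ be the sum, over the test distributions, of the conditional mean squared errors in the norm under consideration. It suffices to prove $\mathcal R\ge cN^{-4s}$. So we may suppose that $\mathcal R\le\varepsilon^2N^{-4s}$, where $\varepsilon>0$ is a small constant depending only on $K$.

By Jensen's inequality and (12),
$$\mathcal V(\psi_k)\le\|A\psi_k-\psi_k\|_\infty\le C\varepsilon N^{-2s}.$$
For small $\varepsilon$, Proposition 5.1 applies and gives $\mathcal V(e_\alpha)\le1/2$. By (12) this means
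$$\langle Ae_\alpha,e_\alpha\rangle_m\ge\tfrac12\qquad(\alpha\in\Lambda).\tag{15}$$

The noise vector $\boldsymbol\xi$ is symmetric, so convexity gives $\mathcal R\ge E\|A\boldsymbol\xi\|^2$ in the norm under consideration. For any Hilbert seminorm $\|\cdot\|_*$ on $\mathcal H_K$, the bound $\|\mathbf G\|\le2$ gives
$$E\|A\boldsymbol\xi\|_*^2=\frac1m\|A\|_{HS,*}^2\ge\frac1{2m}\sum_{\alpha\in\Lambda}\|Ae_\alpha\|_*^2 .$$

For the sup norm take $\|\cdot\|_*=\|\cdot\|_m\le\|\cdot\|_\infty$. Then (15) yields $\mathcal R\ge N^d/(8m)\ge N^{-4s}/8$.

For the kernel norm, (15), (14) and the Cauchy–Schwarz inequality give
$$\frac{N^d}2\le\sum_{\alpha\in\Lambda}\langle Ae_\alpha,S_{\mathbf x}^*S_{\mathbf x}e_\alpha\rangle_K\le\Big(CN^{d-2s}\sum_{\alpha\in\Lambda}\|Ae_\alpha\|_K^2\Big)^{1/2}.$$
Hence $\mathcal R\ge cN^{d+2s}/m\ge cN^{-4s}$. □

**Remark 5.1.** The second bound is the rate of single-penalty regularization at $r=3/2$, while the minimax rate in the kernel norm keeps improving for $r>3/2$ [4]. Thus the two saturation statements of [1, Remark 3.3] behave differently for graph Laplacians. The one for $\|\cdot\|_K$ holds for every graph and any amount of unlabeled data. The one for $\|\cdot\|_\rho$ does not extend to the best graph when $s>1$.

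It remains to treat the orders excluded from Theorem 3.1.

**Theorem 5.2.** *Let $d=1$ and let $K$ be the Matérn kernel of order $1/2<s\le1$. Then every $A_{\lambda,W}$ maps non-negative labels to a non-negative function, so the conclusion of Theorem 3.1 fails for $m\ge2$. Moreover, for all large $m$, every graph choice rule satisfies*
$$\max_\rho E\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\ge ca^2m^{-4/5}.$$

**Proof.** We first show that $\|\,|f|\,\|_K\le\|f\|_K$. For $s=1$ this follows from $\|f\|_K^2=\|f\|_\rho^2+(2\pi)^{-2}\|f'\|_\rho^2$. For $s<1$, the formula $u^s=c_s\int_0^\infty(1-e^{-tu})t^{-1-s}dt$ gives
$$\|f\|_K^2=c_s\int_0^\infty\big(\|f\|_\rho^2-e^{-t}\langle f,p_t*f\rangle_\rho\big)t^{-1-s}dt,$$
where the heat kernel $p_t=\sum_\alpha e^{-t\alpha^2}e_\alpha$ is positive. The claim follows. Consequently, for $\mathbf y\ge0$, replacing $f$ by $|f|$ increases no term of (2). The minimizer is unique, so it is non-negative.

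Write $A\mathbf y=\sum_iy_iw_i$ with $w_i\ge0$, and put $h=m^{-1/5}$. The empirical distribution function of the labeled points has uniform error of order $m^{-1/2}$ in probability. So for large $m$, with probability at least $1/2$, every closed arc of length $2h$ contains at most $3mh$ labeled points.

Condition on such inputs and define $\mathcal R$ as before, now with the norm $\|\cdot\|_\rho$. It suffices to prove $\mathcal R>h^4/16$. Suppose not. Then at some point $x$,
$$\Big|\sum_iw_i(x)-1\Big|^2+\Big|\sum_iw_i(x)\psi_1(x_i)-\psi_1(x)\Big|^2+\sum_iw_i(x)^2\le\frac{h^4}{16}.\tag{16}$$
The first two terms give $\sum_iw_i(x)\ge3/4$ and
$$\sum_iw_i(x)\big(1-\cos2\pi(x_i-x)\big)\le h^2/2 .$$
Since $1-\cos2\pi t\ge8t^2$ for $|t|\le1/2$, the points farther than $h$ from $x$ carry weight at most $1/16$. The remaining points, at most $3mh$ in number, carry weight at least $1/2$. Therefore $\sum_iw_i(x)^2\ge1/(12mh)=h^4/12$, which contradicts (16). □

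**Remark 5.2.** By Theorems 4.1 and 5.2, for Matérn kernels on the torus, a suitable choice of graph removes saturation in the $\|\cdot\|_\rho$-norm if and only if $s>1$.
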